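# The exact value of nonmonotonicity in higher-order methods for convex composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex composite problems whose smooth part has an $L$-Lipschitz $p$-th derivative, $p\ge1$, and which have a solution within distance $D$ of the starting point. Nonmonotone methods compare each trial point with a reference value, a running average with weight $u\in[0,1]$ of the accepted objective values. The choice $u=1$ is the monotone test. We determine what relaxing this test can gain. Among all methods that evaluate $N$ points, of which at most $K$ fail the test, the best worst-case error is
$$
LD^{p+1}\left(\frac{1}{N^{(3p+1)/2}}+\frac{u+1/N}{N^{p}\,(K+1)^{(p+1)/2}}\right),
$$
up to factors depending only on $p$. The lower bound allows arbitrary memory and randomization. The upper bound is attained by a new deterministic level method with convex subproblems. The three classical rates $N^{-p}$, $N^{-(p+1)}$ and $N^{-(3p+1)/2}$ are thus the optimal rates for methods that never go uphill, methods that never leave the initial level set, and unrestricted methods, respectively. For fixed $u>0$, every optimal method must fail the test on a constant fraction of its evaluations in the worst case.

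## 1 Introduction and motivation

We are interested in the problem
$$
f^*=\min_{x\in\mathbb R^n} f(x):=F(x)+h(x),\tag{1}
$$
where $F$ is convex and $p$ times differentiable, and $h$ is a known proper, closed, convex function.

The basic method of order $p$ minimizes a regularized Taylor model at the current point. It decreases $f$ at every step and has error $\mathcal O(N^{-p})$ after $N$ steps [22, 24]. Estimating sequences improve this to $\mathcal O(N^{-(p+1)})$ [22]. The scheme of Monteiro and Svaiter [20] and its refinements [7, 13, 17] reach $\mathcal O(N^{-(3p+1)/2})$, which is optimal [1, 3, 12, 22]. These faster methods may evaluate the objective at points worse than those already found. The same holds for their "monotone" variants [4, 23], where the reported sequence decreases but the extrapolation or line-search points need not.

Nonmonotone acceptance tests [15, 25] allow such increases in a controlled way. Nabou [21] combined the averaged test of Zhang and Hager with Taylor steps of any order and obtained the rate $\mathcal O(N^{-p})$ for (1). The constants in that analysis deteriorate as the averaging weight $u$ decreases, although the experiments in [21] suggest that a smaller $u$ saves backtracking steps. That paper leaves the effect of $u$ open and asks for an accelerated variant.

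The situation is similar elsewhere. Complexity analyses of nonmonotone line searches recover the monotone bounds [9, 14], and identifying a provable advantage of nonmonotone acceptance is listed as future work in [10]. Nonmonotone steps occur in particular accelerated schemes [2, 16], but those results do not say how many such steps are needed.

We ask the question for all methods at once: what accuracy is achievable with $N$ evaluations, if at most $K$ of them may fail the Zhang–Hager test with weight $u$? To our knowledge, the answer was not known even for $p=1$.

**Contributions.** Define
$$
\mathcal E(N,K,u):=\frac{1}{N^{(3p+1)/2}}+\frac{u+1/N}{N^{p}\,(K+1)^{(p+1)/2}} .\tag{2}
$$

1. We construct a deterministic method with error $\mathcal O(LD^{p+1}\mathcal E(N,K,u))$ for every $p$, $N$, $K$ and $u$ (Theorem 4.1). There are no logarithmic factors, and no bound on the derivatives of order at most $p$ is needed.
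2. We prove a matching lower bound for all methods, including randomized ones (Theorem 5.1).
3. We obtain the exact trade-off between acceleration and descent (Corollary 5.1). In particular, the optimal rate requires $K+1$ to be of order at least $N(u+1/N)^{2/(p+1)}$, and this many failures suffice.

Our method uses level cuts [18, 19] and contracted Taylor steps [11]. Its count of steps on small balls parallels ball-oracle acceleration [8]. The main new tool is Lemma 4.1, which lets the method travel far beyond the region where its Taylor model is accurate. Either it arrives without failing the test, or it obtains a deep cut that pays for the failure. The lower bound uses a chain function as in [3, 22] and a random rotation as in [6]. The new elements there are random offsets in the chain and an accounting of acceptance margins.

**Contents.** Section 2 defines the oracle model and collects basic estimates. Section 3 describes the method, and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 discusses limitations and open questions.

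## 2 Notations and preliminaries

The norm is Euclidean, $\mathbb B(c,r)$ is the closed ball, and $\Pi_X$ is the projection onto $X$. The letters $C$ and $c$, when used for constants, denote positive numbers depending only on $p$ that may change from line to line. For a convex set $V$ and $t\in[0,1]$, let
$$[x,V]_t:=(1-t)x+tV .$$

**Assumption 1.**

1. The function $F:\mathbb R^n\to\mathbb R$ is convex, and $\|\nabla^pF(x)-\nabla^pF(y)\|\le L\|x-y\|$ for all $x,y$.
2. The function $h$ is proper, closed and convex, and $x_0\in\operatorname{dom}h$.
3. Problem (1) has a solution $x^*\in\mathbb B(x_0,D)$.

A *method* knows $h,L,D,N,K,u$ and the derivatives $F,\nabla F,\dots,\nabla^pF$ at $x_0$. It *queries* at most $N$ further points $x_1,x_2,\ldots\in\operatorname{dom}h$, receives the same derivatives at each, and outputs a point. Every evaluation counts as a query, including those made in a line search. The dimension $n$ is unrestricted.

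**Definition 2.1.** Let $u\in[0,1]$ and $\mathcal R_0=f(x_0)$. The query $x_k$ is *accepted* if $f(x_k)\le\mathcal R_{k-1}$, and then
$$\mathcal R_k=(1-u)\mathcal R_{k-1}+uf(x_k).$$
Otherwise it is *rejected*, and $\mathcal R_k=\mathcal R_{k-1}$.

For $u=1$, a query is rejected when it is worse than the best point so far. For $u=0$, it is rejected when it lies outside the initial level set. A query that is no worse than all earlier points is accepted for every $u$.

Let $T_p(\cdot\,;y)$ be the Taylor polynomial of $F$ of order $p$ at $y$. We use the models
$$
\widehat F_y(x)=T_p(x;y)+\frac{pL}{(p+1)!}\|x-y\|^{p+1},\qquad m_y=\widehat F_y+h,
$$
$$
\psi_y(x)=F(y)+\langle\nabla F(y),x-y\rangle+h(x)\le f(x).
$$
Under Assumption 1, $\widehat F_y$ is convex [22, Theorem 1]. Taylor's theorem gives
$$
0\le \widehat F_y(x)-F(x)\le L\|x-y\|^{p+1},\qquad \|\nabla \widehat F_y(x)-\nabla F(x)\|\le 2L\|x-y\|^{p}.\tag{3}
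$$
We also write
$$B_y(q)=F(y+q)-F(y)-\langle\nabla F(y),q\rangle\ge0,$$
and define $\widehat B_y(q)$ in the same way with $\widehat F_y(y+q)$ in place of $F(y+q)$. Both functions are convex in $q$.

**Lemma 2.1.** *Let $Q$ be a ball of radius $\rho$, let $y\in Q\cap\operatorname{dom}h$, and let $z$ minimize $m_y$ over $Q$. Then $f(z)\le f(y)$, and $\psi_z\ge f(z)-2L(2\rho)^{p+1}$ on $Q$.*

*Proof.* We have $f(z)\le m_y(z)\le m_y(y)=f(y)$. Optimality gives $\langle\nabla\widehat F_y(z),x-z\rangle+h(x)-h(z)\ge0$ for $x\in Q$. Now apply the gradient bound in (3). ∎

**Lemma 2.2.** *Let $\chi:\mathbb R\to\mathbb R$ have a $\Lambda$-Lipschitz $p$-th derivative, and let $H\ge1$. Then*
$$|\chi'(0)|+\max_{[-H,H]}|\chi|\le C(p,H)\Big(\max_{[0,1]}|\chi|+\Lambda\Big).$$

*Proof.* The Taylor polynomial of $\chi$ of order $p$ at $0$ differs from $\chi(\alpha)$ by at most $\Lambda|\alpha|^{p+1}$. All norms on the polynomials of degree at most $p$ are equivalent. ∎

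## 3 A higher-order level method with few rejections

The method runs in *stages*, each of which reduces a bound on the optimality gap from $3\Delta$ to $2\Delta$. A stage has at most $J$ *epochs*. During an epoch, the iterate moves repeatedly by a fraction $\theta$ towards a fixed ball $V$ of radius $\delta=2D/\sqrt J$. The Taylor model therefore only has to be accurate on a ball of radius $\theta\delta$, although a step can have length of order $\theta D$. The epoch ends when the cuts show that $V$ should be moved. We will see that each epoch causes at most five rejections.

The input of a stage is the best point $x$ found so far, a number $\Delta\in(0,LD^{p+1}]$ and an integer $J\ge1$. If $J=1$, we require $x\in\mathbb B(x_0,2D)$. Set
$$
\ell=f(x)-2\Delta,\qquad \kappa=\frac{LD^{p+1}}{\Delta},\qquad \tilde\kappa=\frac{\kappa}{J^{(p+1)/2}},\qquad
T=\kappa^{\frac2{3p+1}}+(u\tilde\kappa)^{\frac1p}+\tilde\kappa^{\frac1{p+1}},
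$$
$$
\bar\theta=\frac{c_0}{T},\qquad \eta(\theta)=2L(4\theta\delta)^{p+1},\qquad \mu=\frac{2\eta(\bar\theta)}{\bar\theta\Delta},\qquad \delta'=\frac{\delta}{2\mu^{1/(p+1)}} .
$$
Each iteration uses some $\theta\le\bar\theta$, and we abbreviate $\eta=\eta(\theta)$.

Four constants, depending only on $p$, are fixed in the following order. The integers $C_1,C_2\ge1$ come from Lemma 4.1. Then $u_0>0$ is chosen small enough, and finally $c_0\in(0,1/6]$ is chosen small enough.

---

**Algorithm 3.1 (one stage).**

Set $X=\mathbb B(x_0,D)$ and $v=x_0$. Stop and return the best point found as soon as a query has $f\le\ell+\Delta$, or $X=\emptyset$, or $J$ epochs are complete. Until then, repeat the following iteration.

1. Set $V=\mathbb B(v,\delta)$ and $Q=[x,V]_\theta$, and obtain $y\in Q$ as follows.
   - If $J=1$, take $y=x$.
   - If $J>1$ and this is the first iteration of an epoch, query the centre $y$ of $Q$.
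   - Otherwise, obtain $y$ from Algorithm 3.2. If it is blocked at $y_i$, replace $Q$ by $[y_i,V]_\theta$ and query the centre $y$ of this ball.

   Put $\hat y=y$.
2. Query $z\in\arg\min_Q m_y$. Set $X\leftarrow X\cap\{\psi_z\le\ell\}$ and $e=\Pi_X(v)$.
3. If $\|e-v\|>\delta/2$, the epoch is *complete*. Set $v\leftarrow e$, replace $x$ by the best of $x$ and the points queried in this iteration, and end the iteration.
4. If $f(z)\le f(x)-\theta\Delta/2$, the iteration is *successful*. Set $x\leftarrow z$ and end the iteration.
5. (*Refinement.*) Let $Q$ be the smallest ball with centre $(1-\theta)x+\theta e$ and radius at least $\theta\delta'$ that contains a point $y$ with $m_{\hat y}(y)\le f(x)+2\eta$. Query $y$ and return to step 2.

---

We denote by $\hat z$ the first point $z$ of an iteration. Algorithm 3.2 is called only after a successful iteration of the same epoch. Let $a$, $t$ and $z^-$ be the starting point, the value of $\theta$ and the point $\hat z$ of that preceding iteration.

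---

**Algorithm 3.2 (walk with $M$ steps).**

Set $\gamma=1-(1-\theta)^{1/M}$, $\tau=\gamma/\theta$, and
$$W=f(a)-f(x)+10C_2\eta,\qquad \omega=C_2\,(2W/M+\eta),$$
$$E=\big\{w\in V:\ \widehat B_{z^-}\big((1-t)a+tw-z^-\big)\le C_1W\big\}.$$

1. Set $y_0=x$.
2. For $i=0,\dots,M-1$, query a minimizer $y_{i+1}$ of $\psi_{y_i}$ over $[y_i,E]_\gamma$. Stop and report *blocked at $y_i$* if this set misses $\operatorname{dom}h$, or if
$$f(y_{i+1})>f(y_i)+\tau(2\omega-\theta\Delta).$$
3. Return $y_M$, which lies in $[x,V]_\theta$.

---

The parameters $\theta$ and $M$ follow one of two rules.

**(R1)** If $u>u_0$, take $\theta=\bar\theta$ and $M=\lceil\max\{20C_2,\ 8C_2W/(\theta\Delta)\}\rceil$.

**(R2)** If $u\le u_0$, take $M=A:=112C_2$. Start with the largest $\theta_0\le\bar\theta$ for which $\eta(\theta_0)\le\theta_0\Delta/(2A)$. Do not update $\theta$ after the iterations up to and including the first successful one. After each later iteration, which used $k$ queries, define the next value $\theta_+$ by
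$$
\eta(\theta_+)=\min\Big\{\eta(\bar\theta),\ (1-2ku)\big(\eta+\mathbf 1_{\rm succ}\min\{\eta,\theta\Delta/A\}\big)\Big\}.\tag{4}
$$
Here $\mathbf 1_{\rm succ}$ is $1$ after a successful iteration and $0$ otherwise.

Rule (R2) lengthens the steps as room opens between the reference value and $f(x)$. All subproblems in both algorithms are convex.

## 4 Convex convergence analysis

### 4.1 Moving beyond the range of the Taylor model

For $p\ge2$, the Hessian of $F$ may be arbitrarily large. A tiny error in the direction of a long step can then raise the objective without producing a useful cut. The next lemma shows that the model at the previous point identifies all directions in which this can happen. Once they are excluded, a linearized step is almost as good as the best step towards $V$. The error does not involve the distance to $V$.

**Lemma 4.1.** *There are integers $C_1,C_2\ge1$, depending only on $p$, with the following property. Let $V$ be a ball of radius $\delta$, let $0<t\le1/6$ and $\theta\in[t/2,2t]$, and put $\eta=2L(4\theta\delta)^{p+1}$. Let $a,z\in\operatorname{dom}h$ and $W\ge\eta$ satisfy*
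$$z\in[a,V]_t,\qquad \psi_z\ge f(z)-\eta\ \text{ on }[a,V]_t,\qquad f(a)\le f(z)+W .$$
*Put $q(w)=(1-t)a+tw-z$ and $E=\{w\in V:\widehat B_z(q(w))\le C_1W\}$.*

*Let $y\in[a,V]_{\lambda t}$ with $\lambda\in[1,3]$, and let $P\in[y,V]_\theta$. Suppose that $f(y)$ and $f(P)$ are at most $f(z)+W$. Then, for $\tau\in(0,1/2]$, the set $[y,E]_{\tau\theta}$ meets $\operatorname{dom}h$, and every minimizer $y^+$ of $\psi_y$ over it satisfies*
$$f(y^+)\le(1-\tau)f(y)+\tau f(P)+C_2\tau(\tau W+\eta).\tag{5}$$

*Proof.* Write $B=B_z$, $s=z-a$ and $P=(1-\theta)y+\theta w^*$ with $w^*\in V$. For some $w_y\in V$ we have
$$y=z+(\lambda-1)s+\lambda q(w_y).$$
Put $\nu=\theta(1-\lambda t)/t\in[1/4,2]$ and $\lambda^*=\lambda+\nu\in[5/4,5]$. Then
$$
P=z+(\lambda^*-1)s+\lambda^*q(\bar w),\qquad
\lambda^*q(\bar w)=(1-\theta)\lambda\, q(w_y)+\tfrac{\theta}{t}\,q(w^*),\tag{6}
$$
where $\bar w\in V$ is a convex combination of $w_y$ and $w^*$. Note that $\|q(w)\|\le2t\delta\le4\theta\delta$ for all $w\in V$.

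*Step 1: bounds from convexity.* The point $z+q(\bar w)=(1-1/\lambda^*)a+P/\lambda^*$ belongs to $[a,V]_t$, and its objective value is at most $f(z)+W$. Since $f=\psi_z+B(\cdot-z)$, we obtain $B(q(\bar w))\le W+\eta\le2W$. The same argument gives $B(q(w_y))\le2W$. By convexity of $\psi_z$,
$$
f(z)-\eta\le\psi_z(z+q(\bar w))\le f(z)+W-\Big(1-\frac1{\lambda^*}\Big)B(-s)-\frac1{\lambda^*}B(P-z).
$$
Therefore
$$B(-s)\le10W,\qquad B(P-z)\le10W.\tag{7}$$

*Step 2: combinations of short vectors.* Let $\|q_i\|\le4\theta\delta$ and $|\alpha_i|\le H$ for $i=1,\dots,4$. On $[0,1]$, the function $\alpha\mapsto B(\alpha q_i)$ takes values in $[0,B(q_i)]$. Its $p$-th derivative is $\eta$-Lipschitz. Convexity and Lemma 2.2 give
$$
B\Big(\sum_i\alpha_iq_i\Big)\le\frac14\sum_iB(4\alpha_iq_i)\le C(p,H)\Big(\max_iB(q_i)+\eta\Big).\tag{8}
$$
By (6), $q(w^*)$ is a combination of $q(\bar w)$ and $q(w_y)$ with coefficients of modulus at most $10$. Hence (8) and (3) give $\widehat B_z(q(w^*))\le C_1W$ for a suitable $C_1$, which we now fix.

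Thus $w^*\in E$, and $y^*:=(1-\tau)y+\tau P$ belongs to $[y,E]_{\tau\theta}\cap\operatorname{dom}h$.

*Step 3: comparison with $y^*$.* Write $y^+=y+\tau d$, where $d=\theta(w'-y)$ and $w'\in E$. Put $b=\theta(w'-w^*)$, so that $d=P-y+b$ and $y^+=y^*+\tau b$.

Convexity gives $F(y^+)\le F(y^*)+\tau\langle\nabla F(y^+),b\rangle$. The inequality $\psi_y(y^+)\le\psi_y(y^*)$ gives $h(y^+)\le h(y^*)-\tau\langle\nabla F(y),b\rangle$. Adding these,
$$f(y^+)\le(1-\tau)f(y)+\tau f(P)+\tau\langle\nabla F(y^+)-\nabla F(y),b\rangle.\tag{9}$$

*Step 4: the last term in (9).* Consider
$$g(\beta,\alpha)=B(y-z+\beta d+\alpha b),\qquad \beta\in[-\tfrac14,\tfrac12],\quad\alpha\in[0,1].$$
The argument of $B$ is $(\lambda-1+\beta\nu)s$ plus a combination of $q(w_y)$, $q(\bar w)$, $q(w^*)$, $q(w')$ with coefficients bounded by an absolute constant. Moreover,
$$-\tfrac12\le\lambda-1+\beta\nu\le\lambda^*-1-\tfrac18\le\tfrac{31}{32}(\lambda^*-1).$$
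The argument can therefore be written as $\zeta r+q'$, where $r\in\{-s,P-z\}$, $\zeta\in[0,31/32]$, and $q'$ is another such combination. By (7) and (8),
$$0\le g\le\zeta B(r)+(1-\zeta)B\big(q'/(1-\zeta)\big)\le CW.$$

Since $g$ is convex in $\beta$, the function $\chi(\alpha)=g(\tau,\alpha)-g(0,\alpha)$ satisfies $|\chi|\le4C\tau W$ on $[0,1]$. Its $p$-th derivative is Lipschitz with constant $2L\|b\|^{p+1}\le\eta$. Lemma 2.2 now yields
$$\langle\nabla F(y^+)-\nabla F(y),b\rangle=\chi'(0)\le C_2(\tau W+\eta).$$
Together with (9), this proves (5). ∎

### 4.2 Analysis of one stage

We call three kinds of queries *exceptional*: a centre queried in step 1, the point $\hat z$ that follows it, and a query that blocks a walk. In iterations without a walk, we put $\omega=\eta$. Thus $\omega\ge\eta$ always.

**Lemma 4.2.** *Suppose that $\theta\in[t/2,2t]$ whenever a walk is made. Until the stage stops, the following statements hold.*

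1. *A blocked walk completes the epoch at the first pass through step 3.*
2. *Refinements occur only if $\eta>\theta\Delta/2$, and they are well defined. In an iteration without a blocked walk, every query with value below $f(x)$ lies in $[x,V]_\theta$.*
3. *Within one epoch, at most $\mu^{2/(p+1)}$ refinements are followed by another refinement in the same iteration.*
4. *Let $f_{\min}$ be the least of $f(x)$ and the values queried so far in the current iteration. Every nonexceptional query has value at most $f_{\min}+7\omega$. So does the point $x_+$ with which the iteration ends.*

*Proof.* We argue by induction on the iterations. Let $[x',V]_\theta$ be the ball in step 1, so that $x'=x$, or $x'=y_i$ after a blocked walk. Since the stage has not stopped, $\ell<f(x')-\Delta$.

Suppose that the first pass through step 3 does not complete the epoch. Then $e\in V$ and $\psi_{\hat z}(e)\le\ell$, so Lemma 2.1 gives
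$$f(\hat z)\le\psi_{\hat z}\big((1-\theta)x'+\theta e\big)+\eta\le f(x')-\theta\Delta+\eta.\tag{10}$$

*Statement 1.* We have $\tau\le2/M$, $M\ge20C_2$ and $W\ge10C_2\eta$. Hence $5\omega\le W$. The steps that passed the test of the walk give $f(y_i)\le f(x)+4\omega$. The preceding iteration was successful, so $f(x)\le f(z^-)$ and $x\in[a,V]_t$. It follows that $y_i\in[a,V]_{\lambda t}$ for some $\lambda\in[1,3]$.

If the epoch were not complete, (10) would give $f(\hat z)\le f(z^-)+W$. Lemma 4.1 would then apply with $z=z^-$, $y=y_i$ and $P=\hat z$, its hypothesis on $\psi_{z^-}$ being supplied by Lemma 2.1. The step from $y_i$ would be feasible, and
$$f(y_{i+1})\le f(y_i)+\tau(\eta-\theta\Delta)+\tau\omega\le f(y_i)+\tau(2\omega-\theta\Delta).$$
So the walk would not be blocked at $y_i$.

*Statement 2.* By (10), reaching step 5 requires $\eta>\theta\Delta/2$. Since $\eta(\theta)/\theta$ is increasing, this implies $\mu>1$ and $\delta'<\delta/2$.

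By (3) and (10), $m_{\hat y}(\hat z)\le f(x)+2\eta$. The refinement ball $Q$ therefore exists and has radius at most $3\theta\delta/2$. It lies within distance $3\theta\delta$ of $\hat y$. There are two cases.

- If its radius is $\theta\delta'$, then $Q\subseteq[x,V]_\theta$.
- If its radius is larger, then $m_{\hat y}>f(x)+2\eta$ in the interior of $Q$. The centre lies in $\operatorname{dom}h$, so convexity gives $m_{\hat y}\ge f(x)+2\eta$ on all of $Q$. By (3), $f\ge f(x)+\eta$ on $Q$.

The queries made before any refinement are $\hat y$, $\hat z$ and the intermediate points of the walk. The first two lie in $[x,V]_\theta$. The last assertion of statement 2 concerns these two points and the refinement queries, that is, the points $y$ and $z$ of Algorithm 3.1, and it follows from the two cases. The intermediate points of a walk are never chosen in step 4, and the assertion is not applied to them.

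*Statement 3.* Consider a refinement that is followed by another one. In the first case above, $f(z)>f(x)-\theta\Delta/2$ and $2L(2\theta\delta')^{p+1}\le\eta/\mu\le\theta\Delta/2$. In the second case, $f(z)\ge f(x)+\eta$. In both cases Lemma 2.1 gives $\psi_z>f(x)-\theta\Delta$ on $Q$.

On the other hand, $\psi_z(w)\le\ell$ implies $\psi_z((1-\theta)x+\theta w)\le f(x)-\theta\Delta$. Thus the new set $X$ misses $\mathbb B(e,\delta')$, and the new projection $e'$ satisfies
$$\|e'-v\|^2\ge\|e-v\|^2+\|e'-e\|^2\ge\|e-v\|^2+\delta'^2 .$$
Within an epoch, $\|e-v\|$ is nondecreasing, and it is at most $\delta/2$ until the epoch is complete. So this happens at most $(\delta/2\delta')^2=\mu^{2/(p+1)}$ times.

*Statement 4.* The steps of a walk that pass its test raise $f$ by at most $4\omega$ in total, and $f(\hat z)\le f(\hat y)$. Together with (10), this gives the bound $f_{\min}+4\omega$ for the nonexceptional queries up to $\hat z$. It gives the same bound for $\hat z$ whenever the iteration continues past step 3.

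A refinement starts only if all previous points $z$ of the iteration have $f(z)>f(x)-\theta\Delta/2>f(x)-\eta$. At that moment $f_{\min}\ge f(x)-5\omega$. Its two queries satisfy $f(z)\le f(y)\le f(x)+2\eta$, which gives the claim for them. Finally, $x_+$ is either the last point $z$ or the best point of the iteration. ∎

**Lemma 4.3.** *Algorithm 3.1 makes at most $C(T+J)$ queries. At most $5J$ of them are rejected. If $J=1$, none is rejected and the output lies in $\mathbb B(x_0,2D)$. If the input satisfies $f(x)-f^*\le3\Delta$, the output has optimality gap at most $2\Delta$.*

*Proof.* Suppose that $f^*\le\ell$. Then $x^*\in X$ throughout, and each completed epoch decreases $\|v-x^*\|^2$ by more than $\delta^2/4=D^2/J$. Hence the stage can stop only by finding a value at most $\ell+\Delta$. If instead $f^*>\ell$, the gap is already below $2\Delta$. This proves the last assertion, given termination.

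Under the hypothesis of Lemma 4.2, which we verify below, an epoch has at most five exceptional queries: two in its first iteration and three in its last. If $J=1$, there are no walks and no exceptional queries, and statement 2 keeps the best point in $V=\mathbb B(x_0,2D)$. It remains to show that all nonexceptional queries are accepted, and to count the queries.

Since $\mu=4\cdot8^{p+1}\tilde\kappa\,\bar\theta^{\,p}$, the definition of $T$ gives
$$u\mu\le Cc_0^p,\qquad \mu\le CT,\qquad J\mu^{\frac2{p+1}}\le C\,(\kappa T^{-p})^{\frac2{p+1}}\le CT,\tag{11}$$
with $C$ independent of $c_0$.

*Rule (R1).* Here $\theta$ is constant, so Lemma 4.2 applies. Since $u>u_0$, a small $c_0$ gives $\mu\le1/(2C_2)$. Then $\eta\le\theta\Delta/(4C_2)$ and $\omega\le\theta\Delta/2$.

There are therefore no refinements, and the steps that pass the test of a walk do not increase $f$. The point $x$ is always a best point so far. Every nonexceptional query is no worse than all earlier points, so it is accepted.

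The values $f(a)-f(x)$ sum to at most $\Delta$, and there are at most $2/\bar\theta$ successful iterations. By the choice of $M$, the number of queries is at most $C(1/\bar\theta+J)$.

*Rule (R2): acceptance.* By (11), we can make $u(1+\mu)$ as small as we wish through the choice of $u_0$ and $c_0$. By Lemma 4.2, an iteration makes $k\le A+4+2\mu^{2/(p+1)}$ queries, so we may assume $ku\le1/4$. Then (4) gives $\theta_+\in[\theta/2,2\theta]$. This verifies the hypothesis of Lemma 4.2 by induction.

Let $\mathcal R$ be the reference value at the start of an iteration, and let $G=\mathcal R-f(x)$. Initially $G\ge0$. At any moment of the iteration, the current reference value $\mathcal R'$ satisfies
$$\mathcal R'-f_{\min}\ge(1-ku)(\mathcal R-f_{\min}).\tag{12}$$

Up to and including the first successful iteration, there are no walks or refinements. The only possible nonexceptional query is then $\hat z$ for $J=1$, which is accepted. These iterations end with $f(x_+)=f_{\min}$. By (12) and the choice of $\theta_0$, the next iteration starts with
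$$G\ge A\eta/2,\qquad G\ge\tfrac12\big(f(a)-f(x)\big),\tag{13}$$
where $a$ is the starting point of the preceding iteration.

Assume that (13) holds. Then
$$\omega\le4C_2G/A+2C_2\eta\le G/14 .$$
By (12), $\mathcal R'\ge f_{\min}+3G/4\ge f_{\min}+7\omega$. So every nonexceptional query is accepted, by statement 4 of Lemma 4.2.

At the end of the iteration, the same statement gives
$$\mathcal R-f_{\min}\le\mathcal R-f(x_+)+7\omega\le2(\mathcal R-f(x_+)).$$
Substituting this into (12), we obtain
$$G_+\ge(1-2ku)\big(G+f(x)-f(x_+)\big).$$
In view of (4), both inequalities in (13) hold for the next iteration.

*Rule (R2): number of queries.* Let $k_{\rm tot}$ be the number of queries up to any given iteration. At most $4/\bar\theta$ successful iterations have $\theta\ge\bar\theta/2$. Let $S$ count the successful iterations after the first that have $\theta<\bar\theta/2$. Consider
$$\Phi(\theta)=\log\theta+\mu\theta/\bar\theta .$$

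In an iteration counted by $S$, the cap in (4) is inactive, and $\theta\Delta/\eta=2(\bar\theta/\theta)^p/\mu$. The growth term in (4) thus multiplies $\theta$ by at least $1+c\min\{1,\bar\theta/(\mu\theta)\}$. This raises $\Phi$ by at least a constant $c_1(p)>0$.

In any iteration, the factor $1-2ku$ lowers $\Phi$ by at most $4ku(1+\mu)$. Also $\bar\theta/\theta_0=\max\{1,(A\mu)^{1/p}\}$, so $\Phi(\bar\theta)-\Phi(\theta_0)\le C(1+\mu)$. Hence
$$c_1S\le C(1+\mu)+4u(1+\mu)\,k_{\rm tot}.$$
Statement 3 of Lemma 4.2 gives
$$k_{\rm tot}\le(A+4)\big(S+4/\bar\theta+J+2\big)+2J\mu^{2/(p+1)} .$$
When $u(1+\mu)$ is small enough, these two inequalities and (11) imply $k_{\rm tot}\le C(T+J)$. ∎

### 4.3 The global rate

**Theorem 4.1.** *For all integers $p\ge1$, $N\ge1$, $K\ge0$ and every $u\in[0,1]$, there is a deterministic method with the following property. On every problem satisfying Assumption 1, it makes at most $N$ queries, at most $K$ of them are rejected, and its output satisfies*
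$$f(x_{\rm out})-f^*\le C\,LD^{p+1}\,\mathcal E(N,K,u).$$

*Proof.* First query a minimizer of $m_{x_0}$ over $\mathbb B(x_0,D)$. It is accepted, and by (3) its gap is at most $LD^{p+1}$.

Let $0<\varepsilon\le LD^{p+1}$. Put $\Delta_j=(3/2)^j\varepsilon/2$ and $\kappa_j=LD^{p+1}/\Delta_j$. Let $I\ge0$ be the least integer with $3\Delta_I\ge LD^{p+1}$. With $\varrho=(2/3)^{1/(p+1)}$, define
$$J_j=\max\Big\{1,\ \Big\lfloor\min\big\{\kappa_j^{2/(3p+1)},\ (1-\varrho)\varrho^{\,j}K/5\big\}\Big\rfloor\Big\}.$$
Run Algorithm 3.1 with $(\Delta_j,J_j)$ for $j=I,I-1,\dots,0$. The stages with $J_j=1$ come first, so their inputs lie in $\mathbb B(x_0,2D)$. By Lemma 4.3, the final gap is at most $\varepsilon$, and the number of rejections is at most $\sum_{j:J_j>1}5J_j\le K$.

Put $\hat\kappa=\kappa_0/(K+1)^{(p+1)/2}$. Since $J_j\ge c\min\{\kappa_j^{2/(3p+1)},\varrho^{\,j}(K+1)\}$, we have
$$\frac{\kappa_j}{J_j^{(p+1)/2}}\le C\Big(\kappa_j^{\frac{2p}{3p+1}}+(2/3)^{j/2}\hat\kappa\Big).$$
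Also $J_j\le\kappa_j^{2/(3p+1)}$. Summing the bounds of Lemma 4.3 as geometric series, the number of queries is at most
$$C\Big(\kappa_0^{\frac2{3p+1}}+(u\hat\kappa)^{\frac1p}+\hat\kappa^{\frac1{p+1}}\Big).\tag{14}$$

Take $\varepsilon=C'LD^{p+1}\mathcal E(N,K,u)$ with $C'$ large enough that (14) is at most $N$. If this $\varepsilon$ exceeds $LD^{p+1}$, the first query already suffices. ∎

**Remark 4.1.** All queries, and all auxiliary points in the proofs, lie in a ball $\mathbb B(x_0,CD)$. The convexity argument of [22] at a point $x$ uses only the segment between $x$ and $2y-x$. Theorem 4.1 therefore also holds when $\nabla^pF$ is only locally Lipschitz, as in [21], with $L$ its Lipschitz constant on such a ball. Level sets need not be bounded.

## 5 Lower complexity bound

**Theorem 5.1.** *Let $p\ge1$, $N\ge1$, $K\ge0$ be integers, let $u\in[0,1]$, and let $n$ be sufficiently large. Consider a possibly randomized method that makes at most $N$ queries. Suppose that its expected number of rejections is at most $K$ on every problem satisfying Assumption 1. Then, on some such problem,*
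$$\mathbb E f(x_{\rm out})-f^*\ge c\,LD^{p+1}\,\mathcal E(N,K,u).$$

*Proof.* By scaling, assume $L=2^{p+1}(p+1)!$. Let $x_0=0$, and let $h$ be the indicator of $\mathbb B(0,D)$. We use two choices of parameters:

- (i) $J=N+1$ and $\bar u=1$;
- (ii) $J=8(K+1)$ and $\bar u=\max\{u,1/N\}$, provided that $J\le N+1$.

For each choice we prove the lower bound $c\,\bar uD^{p+1}N^{-p}J^{-(p+1)/2}$. This suffices, because the first term of (2) dominates up to a constant when (ii) is unavailable.

*Step 1: the hard functions.* Put
$$d=\frac{D}{5\sqrt{J+1}},\qquad b=\frac dJ,\qquad \sigma=\frac{\bar u\,d^p}{5\cdot128^{p+1}N^p},\qquad\varphi(t)=\max\{t,0\}^{p+1}.$$
Let $e_1,\dots,e_{J+1}$ be a uniformly random orthonormal system. Independently, let $b_1,\dots,b_J$ be independent and uniform on $[b,2b]$. Write $y_j=\langle e_j,x\rangle$ and define
$$\xi_j=y_j-y_{j+1}-b_j\quad(j\le J),\qquad\xi_{J+1}=y_{J+1}-d,$$
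$$F=-\sigma y_1+\sum_{j=1}^{J+1}\varphi(\xi_j),\qquad F_j=-\sigma y_1+\sum_{i<j}\varphi(\xi_i).$$
The function $F$ is convex. The linear part of $x\mapsto\xi$ has norm at most $2$, so $\nabla^pF$ is $L$-Lipschitz.

Up to a constant, $F=\sum_j(\varphi(\xi_j)-\sigma\xi_j)$. It is minimized when every $\xi_j$ equals $(\sigma/(p+1))^{1/p}\le d/J$. The minimizer in the span of the $e_j$ has $0\le y_j\le5d$, so it lies in $\mathbb B(0,D)$. Thus Assumption 1 holds, and
$$f(0)=0,\qquad f^*\ge-5\sigma d,\qquad f(x)-f^*\ge\sigma(d-y_{J+1}).\tag{15}$$

*Step 2: a simulated run.* We run the method in phases $j=1,\dots,J$. In phase $j$, queries with $\xi_j\le0$ are answered using $F_j$. The first query with $\xi_j>0$ is answered using $F_{j+1}$ and completes the phase. The simulation stops when the method stops or phase $J$ is complete.

The *tentative points* of phase $j$ are the queries and the output that the method would produce if all remaining answers came from $F_j$. They depend only on the method's random seed, on $e_1,\dots,e_j$, and on $b_1,\dots,b_{j-1}$. We may assume that they lie in $\mathbb B(0,D)$.

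Let $\mathcal G$ be the event that $|y_i|\le b/4$ at every tentative point of every phase $j$ reached, for all $i>j$. Each such $y_i$ has conditional second moment at most $D^2/(n-J)$. Hence $\mathbb P(\mathcal G)\to1$ as $n\to\infty$, uniformly over methods.

On $\mathcal G$, we have $\xi_i<0$ at the tentative points of phase $j$ for all $i>j$. The simulation then agrees with the true run on $F$ until it stops. If, in addition, fewer than $J$ phases are completed, the output has $y_{J+1}\le d/2$. By (15), its error is at least $\sigma d/2$.

In case (i), completing $J$ phases with $N$ queries is impossible. In case (ii), we show that it has probability at most $1/4$.

*Step 3: the total margin is small.* For an accepted query $k$ of the simulation, let $a_k^{p+1}$ be the difference between $\mathcal R_{k-1}$ and the returned value, with $a_k\ge0$. For a rejected query, let $a_k=0$.

On $\mathcal G$, (15) gives $a_k^{p+1}\le5\sigma d$. The total decrease of the reference value is $u\sum_ka_k^{p+1}$, and it is also at most $5\sigma d$. Hence $\sum_ka_k^{p+1}\le5\sigma d/\bar u$, and Hölder's inequality gives $\sum_ka_k\le d/128$. Outside $\mathcal G$, the sum is bounded independently of $n$. Therefore
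$$\mathbb E\sum_ka_k\le d/128+o(1)\qquad(n\to\infty).\tag{16}$$

*Step 4: completing a phase without a rejection uses margin.* Condition on the seed, on all the $e_i$, and on $b_1,\dots,b_{j-1}$. Let $S\subseteq[b,2b]$ be the set of values of $b_j$ for which phase $j$ is completed by an accepted query. Put $\pi_j=|S|/b$, with $\pi_j=0$ if the phase is not reached.

Take $\beta\in S$, and let $k$ be the tentative query that completes the phase when $b_j=\beta$. At this query, put
$$t_k=y_j-y_{j+1},\qquad r_k=\big(\mathcal R_{k-1}-F_j(x_k)\big)^{1/(p+1)} .$$
Acceptance implies $\beta\in[t_k-r_k,t_k)$.

If $b_j\ge\beta$, query $k$ is still made in phase $j$, with the same reference value, and it is accepted. Its margin satisfies
$$a_k=\Big(r_k^{p+1}-\max\{t_k-b_j,0\}^{p+1}\Big)^{\frac1{p+1}}\ge\min\{t_k,b_j\}-(t_k-r_k).$$
The intervals $[t_k-r_k,\min\{t_k,b_j\}]$ obtained in this way cover $S\cap[b,b_j]$. So the margins in phase $j$ sum to at least $|S\cap[b,b_j]|$. The conditional expectation of their sum is at least
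$$\frac1b\int_S\big|S\cap[b,\beta]\big|\,d\beta=\frac{|S|^2}{2b}=\frac{b\,\pi_j^2}2 .$$

By (16), $\sum_j\mathbb E\pi_j^2\le J/64+o(1)$. The Cauchy–Schwarz inequality gives $\sum_j\mathbb E\pi_j\le J/8+o(1)$.

Every other completed phase ends with a rejection. For large $n$, the expected number of completed phases is therefore at most
$$K+J/8+o(1)\le J/4 .$$
By Markov's inequality, all $J$ phases are completed with probability at most $1/4$.

In both cases, the error is at least $\sigma d/2$ with probability at least $1/2$. Hence some realization of $F$ has expected error at least $\sigma d/4\ge c\,\bar uD^{p+1}N^{-p}J^{-(p+1)/2}$. ∎

**Remark 5.1.** For deterministic methods, one can take $h=0$. It suffices to choose $e_{j+1}$ orthogonal to $e_1,\dots,e_j$ and to all tentative points of phases $1,\dots,j$, so that $\mathcal G$ always holds.

The proof also covers the test used in [21], which has variable weights $u_k\ge u$ and a sufficient-decrease term. Step 3 is unchanged. Step 4 needs only that an accepted value is at most the reference value, and that lowering the value of an accepted query leaves it accepted.

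Combining Theorems 4.1 and 5.1 gives the following consequences.

**Corollary 5.1.** *Up to factors depending only on $p$, the optimal worst-case error is $LD^{p+1}\mathcal E(N,K,u)$. In particular:*

1. *If at most $K\le N$ queries may be worse than the best point so far, the optimal error is of order $LD^{p+1}N^{-p}(K+1)^{-(p+1)/2}$. For $K=0$, the basic Taylor method is optimal.*
2. *If every query must pass the Zhang–Hager test, the optimal error is of order $LD^{p+1}(u+1/N)N^{-p}$. For methods whose queries never leave the initial level set, it is of order $LD^{p+1}N^{-(p+1)}$.*
3. *The rate $\mathcal O(LD^{p+1}N^{-(3p+1)/2})$ is attainable if and only if $K+1=\Omega\big(N(u+1/N)^{2/(p+1)}\big)$.*

**Remark 5.2.** Corollary 5.1 confirms, at the level of optimal methods, the suggestion in [21] that a smaller $u$ saves rejected steps. For $u\ge1/N$, the number of rejections needed for the optimal rate falls in proportion to $u^{2/(p+1)}$.

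The orders $p=1$ and $p\ge2$ behave differently. For $p=1$, the weight $u=1/N$ permits full acceleration without any rejection. For $p\ge2$, every optimal method must, in the worst case, evaluate $\Omega(N^{(p-1)/(p+1)})$ points that are worse than $x_0$.

There is no such trade-off for finding stationary points of nonconvex functions with known $L$, since a descent method is already optimal there [5, 6].

## 6 Conclusion

We have determined the optimal error of methods of any order for convex composite problems, as a function of the number of evaluations, the number of rejections and the weight in the nonmonotone test. A fixed positive weight improves the constant in the rate $N^{-p}$. A better exponent requires a vanishing weight or a growing number of rejections, and formula (2) gives the exact exchange between the two.

These are worst-case oracle bounds for a given horizon in high dimension. Our method needs $L$ and $D$, solves its convex subproblems exactly, and uses derivatives at rejected points. We have not optimized its constants or tested it numerically. It remains open whether (2) is attainable when a rejected query returns only the function value. It would also be useful to have a parameter-free version, and to find the corresponding trade-off under uniform convexity.
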